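\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\flex}{flex}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{ShapeCut: Location recovery from independently corrupted\\ directions on arbitrary highly redundant frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the directions between $n$ unknown points of $\R^d$ are observed along the edges of a graph. Each observation is replaced, independently and with probability at most $q<1/2$, by a false direction that an adversary fixed in advance. We give randomized polynomial-time algorithms that recover the points exactly, up to translation and scale, with no random model for the graph or the points. Fix $d\ge2$ and $q$, and let the points have polynomial aspect ratio. Recovery succeeds with high probability whenever there are $C\log^2 n$ edge-disjoint parallel rigid spanning subgraphs, provided that false directions miss the true line by an inverse polynomial angle. If false directions are uniformly random, any fixed $q<1$ is allowed. The threshold $1/2$ is optimal, and the redundancy is optimal up to one logarithm. False directions arbitrarily close to the truth are also corrected exactly, provided that a random $c/\log^3 n$ fraction of the edges is, with high probability, rigid and polynomially conditioned. The proofs rest on a cutting-plane method that tolerates wrong answers without repeating any question.
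\end{abstract}

\section{Introduction}

Let $G=([n],E)$ be a graph whose vertices are placed at distinct points $t_1,\dots,t_n\in\R^d$, where $d\ge 2$. We call the graph together with the points a \emph{framework}. For each edge $e=ij$ we receive a unit vector $v_e$. It is supposed to be the direction of $t_e=t_i-t_j$, but it may be false. The task is to find the points up to translation and positive scale. For $d=3$ this is the step of Structure from Motion in which camera positions are computed from known camera orientations.

With clean data the problem is linear algebra. The directions determine the shape exactly when the framework is \emph{parallel rigid} \cite{Whiteley,OS}. This criterion applies to every graph and every placement, and it also settles what happens when some observations are missing.

Much less is known when some observations are wrong. Hand, Lee and Voroninski \cite{HLV} proved the first exact recovery theorem, for a convex program named ShapeFit. For Gaussian points in $\R^3$ and an Erd\H{o}s--R\'enyi graph $G(n,p)$, it corrects $\gamma n$ adversarial errors at each vertex, with $\gamma$ of order $p^5/\log^3n$. Lerman, Shi and Zhang \cite{LSZ} reached $\gamma\asymp p^{7/3}/\log^{9/2}n$ for the program of \"Ozye\c{s}il and Singer \cite{OS}. Li, Shi and Lerman \cite{LSL} reached $\gamma\asymp p/\log^{1/2}n$ for $p\gtrsim(\log n/n)^{1/2}$. There is a bipartite version of ShapeFit \cite{HLV2}, and a recent triangle-based method that repairs independently corrupted directions using point correspondences \cite{CWS}.

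These arguments all use an abundance of well-shaped short cycles, and their hypotheses are verified for random points on graphs of polynomially large degree. Cameras, however, follow streets, cluster around landmarks, and are matched to few other cameras. One would like a theory that, as for clean data, asks only for rigidity.

This paper gives such a theory when the edges are corrupted independently. Roughly, \emph{wrong directions cost only a polylogarithmic factor more than missing ones}: if a random inverse polylogarithmic fraction of the clean directions determines the shape, then the shape can be computed exactly and efficiently from the corrupted ones. This needs a bound on the aspect ratio, and a bound either on the conditioning or on the smallest corruption. These bounds enter only through their logarithms. No short cycles, expansion or randomness of the points are needed. To our knowledge, these are the first such guarantees for general frameworks.

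\subsection{Problem formulation}

Put $N=dn$ and $m=|E|$, and fix an orientation of each edge. Let $H$ be the space of configurations $y\in(\R^d)^n$ with $\sum_i y_i=0$, and write $y_e=y_i-y_j$ for $e=ij$. Let $z\in H$ be the true configuration, centered and scaled to have Euclidean norm $1$. Exact recovery means returning $z$. Let $\Delta$ be a bound on the aspect ratio:
\[
\max_{i,j}\|t_i-t_j\|\le\Delta\min_{e\in E}\|t_e\|.
\]
We write $\sin(a,b)$ for the sine of the angle between the lines spanned by $a$ and $b$.

\begin{definition}\label{def:model}
The observations have \emph{margin} $\beta>0$ and \emph{noise level} $\nu\ge0$ if, independently over the edges, each edge $e$ is
\begin{itemize}
\item \emph{good} with probability $\pi_e^+$, in which case $\|v_e-t_e/\|t_e\|\,\|\le\nu$;
\item \emph{hostile} with probability $\pi_e^-$, in which case $v_e$ has an arbitrary law;
\item \emph{blind} otherwise, in which case the law of $v_e$ is invariant under $v\mapsto -v$;
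\end{itemize}
and $\pi_e^+-\pi_e^-\ge\beta$. The probabilities and laws are unknown, and may depend on the edge and on the whole framework.
\end{definition}

Hostile corruption at rate at most $q<1/2$ has margin $1-2q$. It includes self-consistent outliers taken from a second configuration. Uniform outliers at rate $q<1$ have margin $1-q$. These are the two models simulated in \cite{LSL}, and the second is the one simulated in \cite{HLV}.

The adversary in Definition \ref{def:model} does not choose which edges are corrupted, and fixes the false directions before that choice is made. It is therefore weaker than the adversary in the theorems of \cite{HLV,LSZ,LSL}, and our results do not contain those theorems.

For $S\subseteq E$ define
\[
W(S)=\{y\in H:\ y_e\in\R z_e\text{ for all }e\in S\},\qquad \flex(S)=\dim W(S)-1 .
\]
We call $S$ \emph{rigid} if $\flex(S)=0$. Deleting an edge raises $\flex$ by at most $d-1$.

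\begin{definition}
An edge set $S$ has \emph{strength at least $k$} if $\flex(S')\le|S\setminus S'|/k$ for all $S'\subseteq S$.
\end{definition}

This is the analogue of the strength of a network \cite{Cunningham}: each new degree of freedom costs at least $k$ deletions. A set containing $k$ disjoint rigid sets has strength at least $k/(d-1)$. We write $E_p$ for the random subset of $E$ that contains each edge independently with probability $p$.

Our algorithms are given $G$, the observations, and the numerical parameters in the hypotheses. Running time counts operations on real numbers, with symmetric eigendecomposition regarded as a polynomial-time step. The letters $c,C$ denote positive absolute constants unless stated otherwise.

\subsection{Main results}

The first theorem makes no assumption on the conditioning of the framework. It asks that false directions be unlikely to fall extremely close to the true line.

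\begin{theorem}\label{thm:rank}
Let the observations have margin $\beta$ and noise level $0$. Suppose that $0<\sigma\le1$ and $\P(0<\sin(v_e,t_e)<\sigma)\le N^{-8}$ for every edge. If $E$ has strength at least
\[
k\ge C\beta^{-2}\log N\,\log(N\Delta/\sigma),
\]
then a randomized algorithm running in time polynomial in $N$ returns $z$ with probability at least $1-N^{-4}$.
\end{theorem}

Uniform outliers satisfy the separation hypothesis with $\sigma=N^{-8}$. Suppose that $d$ is fixed and that $\Delta$ and $1/\sigma$ are polynomial in $n$. Section \ref{sec:examples} shows that the strength condition holds in each of the following cases, with constants depending on these data.
\begin{itemize}
\item $E_p$ is rigid with probability at least $1/2$ for $p=c\beta^2/\log^2n$.
\item No three points are collinear, and $G$ is drawn from $G(n,p)$, independently of the points, with $np\ge C\beta^{-2}\log^2n$. Here the condition holds with high probability.
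\item No three points are collinear, and each vertex is joined to the next $C\beta^{-2}\log^2n$ vertices, as in a video sequence. ShapeFit can fail on such graphs.
\end{itemize}
That section also gives converses. A positive margin is necessary, rigidity of $E_\beta$ is necessary for generic points, and strength of order $\beta^{-2}\log n$ is necessary in general.

The second theorem removes the separation hypothesis, using a quantitative form of rigidity instead. For $0<\lambda\le1$, call $S$ \emph{$\lambda$-rigid} if
\[
\Big(\sum_{e\in S}\|P_{z_e^\perp}y_e\|^2\Big)^{1/2}\ge\lambda\|P_{z^\perp}y\|\qquad\text{for all }y\in H,
\]
where $P_{a^\perp}$ is the orthogonal projection onto $a^\perp$.

\begin{theorem}\label{thm:arb}
Let the observations have margin $\beta$ and noise level $\nu$. Suppose that $E_p$ is $\lambda$-rigid with probability at least $1-N^{-12}$, where
\[
1/p\ge Cd\beta^{-2}\log^2N\,\log(N\Delta/\lambda).
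\]
There is a randomized algorithm, running in time polynomial in $N$, for which the following holds with probability at least $1-N^{-4}$.
\begin{enumerate}
\item[(a)] If $\nu=0$, it returns $z$.
\item[(b)] If $\nu>0$ and also $1/p\ge Cd\beta^{-2}\log N\log(1/\nu)$, it returns $x$ with $\|x-z\|\le(N\Delta/\lambda)^{C\log N}\nu$.
\end{enumerate}
\end{theorem}

The third theorem assumes no rigidity. It turns the errors into a nearly linear number of declared erasures.

\begin{theorem}\label{thm:partial}
Let $0<\alpha\le1/2$, and let the observations have margin $\beta$ and noise level $\nu\le\alpha\Delta^{-1}N^{-C}$. A randomized algorithm running in time polynomial in $N$ returns $x\in H$ and a set $F\subseteq E$ with
\[
\E|F|\le C\beta^{-2}N\log(N\Delta/\alpha).
\]
With probability at least $1-N^{-4}$, every edge $e\notin F$, corrupted or not, satisfies $\sin(x_e,t_e)\le\alpha$.
\end{theorem}

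The noise levels covered by Theorems \ref{thm:arb} and \ref{thm:partial} are very small. The algorithms sample from log-concave densities in dimension up to $N$, and we make no claim about their practical speed.

\subsection{Intuition}

ShapeFit penalizes $\|P_{v_e^\perp}x_e\|$, where $x$ is the candidate. A false $v_e$ changes the \emph{coefficients} of this penalty. It can then push hard along a deformation that the good edges barely resist.

We exchange the roles of observation and candidate. Choose a vector $f$ orthogonal to $x_e$, and only then look at the sign of $\langle f,v_e\rangle$. A good edge tells us on which side of a hyperplane through $x$ the true configuration lies. A false edge can give the wrong side, but it cannot choose the hyperplane. It can therefore do only as much harm as a good edge would have done good.

This is a cutting-plane problem with unreliable answers. A majority vote is not available, since each edge has one observation. We keep a log-concave density on configurations, cut through its mean, and tilt it slightly towards each answer. The tilt is scaled by the current standard deviation and includes a concave penalty. Each question then raises the log-density at $z$ by $c\beta^2$ in expectation. This can happen only about $\beta^{-2}N\log N$ times before the directions of all unread edges are pinned down. Those edges confine $z$ to a subspace of about half the dimension, and we repeat with fresh edges.

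Several ingredients have precedents. Bisection with a reweighted density goes back to Horstein \cite{Horstein}, and cutting at a sampled centroid to Bertsimas and Vempala \cite{BV}. The closest method is that of Paes Leme, Podimata and Schneider \cite{PPS}. They update a log-concave density at its centroid, track its mass near the target, and obtain regret bounds with a fixed step size. Our penalty is the leaky ReLU loss used for halfspaces with Massart noise in \cite{DGT}. Combining it with the changing scale is what gives a stopping rule and a guarantee for every unread edge. Distribution-free exact regression with Massart noise is treated in \cite{DPT}. There only the responses are corrupted, and the sample bound is cubic in the number of unknowns, which here would exceed $\binom n2$.

\subsection{Organization of the paper}

Section \ref{sec:cut} analyzes the basic procedure and proves Theorem \ref{thm:partial}. Theorems \ref{thm:rank} and \ref{thm:arb} are proved in Sections \ref{sec:rank} and \ref{sec:arb}. Section \ref{sec:examples} contains examples and lower bounds.

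\subsection{Notation}

All norms are Euclidean. We set $P_{0^\perp}=I$ and $\sin(a,b)=\|P_{a^\perp}b\|/\|b\|$ for $b\neq0$, so $\sin(a,b)<1$ implies $a\ne0$. For nonzero $a,b$, the number $\sin(a,b)$ is the operator norm of $P_{a^\perp}-P_{b^\perp}$, and hence satisfies the triangle inequality. We will use
\begin{equation}\label{eq:basic}
\|y_e\|\le\sqrt2\,\|y\|,\qquad \Big(\sum_{e\in E}\|y_e\|^2\Big)^{1/2}\le n\|y\|,\qquad \|z_e\|\ge\frac1{n\Delta}.
\end{equation}
The last bound holds because a centered configuration of norm $1$ has diameter at least $n^{-1/2}$.

We assume throughout that $N$ exceeds a large absolute constant and that $\beta\ge1/N$. In Theorem \ref{thm:rank} this is forced by $k\le m\le N^2$. In Theorem \ref{thm:arb} it is forced by $1/p\le 2m\le N^2$, which holds because $E_p$ is nonempty with probability at least $1/2$. In Theorem \ref{thm:partial} one may otherwise take $F=E$.

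\section{Proof of partial recovery}\label{sec:cut}

We first collect facts about log-concave densities. We then define the procedure ShapeCut and analyze it with a single supermartingale.

\subsection{Properties of log-concave densities}

Linear images of log-concave random vectors are log-concave. A log-concave real variable $X$ has density at most $(\Var X)^{-1/2}$ and satisfies $\P(|X|>s\sqrt{\E X^2})\le e^{1-s}$ for $s>1$ \cite[Section 5]{LV07}. Hence there is an absolute constant $c_0\in(0,1]$ such that
\begin{equation}\label{eq:lc}
\tfrac12\le\Var X\le2,\quad|\E X|\le1\quad\Longrightarrow\quad \E|X|\ge c_0,\quad \E\big[X^2e^{c_0|X|}\big]\le1/c_0 .
\end{equation}

Let $\psi$ be a probability density on an $r$-dimensional ball $K$ of radius $R$. Suppose that $\log\psi$ is concave, $(M/R)$-Lipschitz, and explicit up to an additive constant. One can sample from $\psi$, within total variation $\delta$, in time polynomial in $r$, $\log M$ and $\log(1/\delta)$ \cite{LV06,LV07}. Take the empirical mean $x\in K$ of such samples, and for each linear functional $g$ let $\omega(g)$ be its empirical standard deviation. By the tail bound above and Chebyshev's inequality in isotropic coordinates, polynomially many samples give
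\begin{equation}\label{eq:est}
\tfrac12\Var_\psi g\le\omega(g)^2\le2\Var_\psi g,\qquad |g(x)-\E_\psi g|\le\frac{\beta c_0}8\,\omega(g)\qquad\text{for all }g,
\end{equation}
with any prescribed inverse polynomial failure probability.

Each of our algorithms makes polynomially many such estimates, so we can arrange that they all succeed except with probability $N^{-6}$. We analyze the idealized algorithm in which a failed estimate is replaced by the exact mean and covariance. Thus \eqref{eq:est} always holds, and $N^{-6}$ is added to the final failure probability.

The next lemma says that a point of high density cannot be many standard deviations from the mean.

\begin{lemma}\label{lem:near}
Let $\psi$ be a log-concave density on a convex body $K$ of dimension $r\ge1$. Let $z^*\in K$ satisfy $\psi(z^*)\ge e^{-\Phi}\sup\psi$. Then every linear functional $g$ satisfies
\[
|g(z^*)-\E_\psi g|\le6(\Phi+r)\sqrt{\Var_\psi g}.
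\]
\end{lemma}

\begin{proof}
Let $\theta=1/(2\Phi+2r)\le1/2$, let $Y\sim\psi$, and let $Y'=(1-\theta)Y+\theta z^*$. At $y'=(1-\theta)y+\theta z^*$ the density of $Y'$ is $(1-\theta)^{-r}\psi(y)$. Log-concavity gives
\[
\psi(y')\ge\psi(y)^{1-\theta}\psi(z^*)^\theta\ge e^{-\theta\Phi}\psi(y).
\]
So the density of $Y'$ is at most $e^{2\theta r+\theta\Phi}\psi\le e\psi$. With $\bar g=g-\E_\psi g$ we obtain
\[
\theta|\bar g(z^*)|=|\E\bar g(Y')|\le e\,\E|\bar g(Y)|\le e\sqrt{\Var_\psi g}.\qedhere
\]
\end{proof}

\subsection{The ShapeCut procedure}

The input consists of an edge set $S$, a number $\rho\in[e^{-N^2},1/N]$, and a ball
\[
K=\{o+u:\ u\in V,\ \|u\|\le R\},
\]
where $o\in H$ and $V\subseteq H$ is a subspace of dimension $r$. Densities are taken with respect to the uniform probability measure on $K$. Put $\eta=\beta c_0^2/16$. Start with $\psi\equiv1$ and with all edges of $S$ unread, and repeat the following steps.

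\begin{enumerate}
\item Compute $x\in K$ and $\omega$ satisfying \eqref{eq:est}.
\item Look for an unread $e\in S$ and a unit vector $f\perp x_e$ such that $g(y)=\langle f,y_e\rangle$ has $\omega(g)>\rho R$. If there is none, stop and return $x$.
\item Read the edge $e$ by computing $b=\sign\langle f,v_e\rangle\in\{-1,0,1\}$.
\item Replace $\psi$ by $\psi e^{\varphi}/Z$, where $Z=\E_\psi e^\varphi$ and
\[
\varphi(y)=\frac{\eta}{\omega(g)}\Big(b\,g(y)-\frac\beta2|g(y)|\Big).
\]
\end{enumerate}

Step 2 is an eigenvalue problem for each edge. Each $\varphi$ is concave and $1/(\rho R)$-Lipschitz. Hence $\log\psi$ is always concave and $m/(\rho R)$-Lipschitz, and the running time is polynomial in $N$.

\subsection{Unreliable cuts pin down the unread edges}

\begin{proposition}\label{prop:cut}
There are absolute constants $c_1,C_1$ with the following property. Suppose that the input is fixed independently of the observations on $S$, and that
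\[
\dist(z,K)+\nu\le c_1\beta\rho R .
\]
Then the number $\tau$ of edges read by ShapeCut satisfies $\E\tau\le C_1\beta^{-2}r\log(1/\rho)$. Moreover, with probability at least $1-N^{-12}$,
\begin{equation}\label{eq:cert}
\sin(x_e,z_e)\le N^{20}\Delta\rho R\qquad\text{for every unread }e\in S.
\end{equation}
\end{proposition}

\begin{proof}
Take $c_1=c_0/24$. Let $z^*$ be the point of $K$ nearest to $z$, and let $\delta=\|z-z^*\|$. If $r=0$, then $\tau=0$ and $x=z^*$, and \eqref{eq:cert} follows from \eqref{eq:basic}. Assume $r\ge1$.

\medskip\noindent\emph{The potential.} Fix $y\in K$ and shrink $K$ towards $y$ by the factor $\rho^3$. The resulting set has measure $\rho^{3r}$. On it, $\log\psi$ differs from $\log\psi(y)$ by at most $2m\rho^2\le1$. Therefore $\sup\psi\le e\rho^{-3r}\le\rho^{-4r}$ at all times. Let $\psi_t$ be the density after $t$ updates and put
\[
\Phi_t=4r\log(1/\rho)-\log\psi_t(z^*).
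\]
Then $\psi_t(z^*)\ge e^{-\Phi_t}\sup\psi_t$, and in particular $\Phi_t\ge0$. One update changes $\Phi$ by $\log Z-\varphi(z^*)$.

\medskip\noindent\emph{The normalizing constant.} Let $Y\sim\psi$ and $X=g(Y)/\omega(g)$. Since $g(x)=0$, the estimates \eqref{eq:est} give $\Var X\in[1/2,2]$ and $|\E X|\le\beta c_0/8$. Also $|\varphi(Y)|\le2\eta|X|\le c_0|X|$. By $e^u\le1+u+u^2e^{|u|}/2$ and \eqref{eq:lc}, whatever the value of $b$,
\[
Z\le1+\frac{\eta\beta c_0}8-\frac{\eta\beta c_0}2+\frac{2\eta^2}{c_0}=1-\frac{\eta\beta c_0}4 .
\]

\medskip\noindent\emph{The value at $z^*$.} Condition on everything that precedes Step 3. This fixes $e$ and $f$. Since $e$ is unread, its type and observation still have their original law.

Suppose first that $|g(z^*)|>\sqrt2(\delta+\nu)$. By \eqref{eq:basic}, $g(z)$ has the same sign as $g(z^*)$, and $|g(z)|>\sqrt2\nu\ge\nu\|z_e\|$. A good edge therefore gives $b=\sign g(z^*)$. A blind edge gives a $b$ of mean zero. Hence
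\[
\E[b]\,g(z^*)\ge(\pi_e^+-\pi_e^-)|g(z^*)|\ge\beta|g(z^*)|,
\]
and $\E\varphi(z^*)\ge0$. If instead $|g(z^*)|\le\sqrt2(\delta+\nu)$, then $\omega(g)>\rho R$ gives $|\varphi(z^*)|\le2\sqrt2\,\eta c_1\beta\le\eta\beta c_0/8$.

\medskip\noindent\emph{Conclusion.} In both cases the update lowers $\Phi$ by at least $\eta\beta c_0/8$ in conditional expectation. As $\tau\le m$, optional stopping gives
\[
\E\Phi_\tau+\frac{\eta\beta c_0}8\,\E\tau\le\Phi_0=4r\log(1/\rho).
\]
This proves the bound on $\E\tau$, with $C_1=512/c_0^3$.

Since $\Phi_0\le4N^3$, Markov's inequality gives $\Phi_\tau\le4N^{15}$ with probability at least $1-N^{-12}$. Assume this. Let $e$ be unread, let $f\perp x_e$ be a unit vector, and let $g(y)=\langle f,y_e\rangle$. The stopping rule gives $\omega(g)\le\rho R$. By Lemma \ref{lem:near} and \eqref{eq:est},
\[
|g(z)|\le\sqrt2\,\delta+|g(z^*)-\E_\psi g|+|\E_\psi g|\le\big(2+6\sqrt2(4N^{15}+N)\big)\rho R\le50N^{15}\rho R .
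\]
Maximizing over $f$ bounds $\|P_{x_e^\perp}z_e\|$. Dividing by $\|z_e\|\ge1/(n\Delta)$ gives \eqref{eq:cert}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:partial}}

Let $\rho=\alpha/(N^{20}\Delta)$. If $\rho<e^{-N^2}$, take $F=E$. Otherwise run ShapeCut with $S=E$ on the unit ball of $H$, and let $F$ be the set of edges read. We have $z\in K$, and $\nu\le c_1\beta\rho$ if $C$ is large. Proposition \ref{prop:cut} gives both conclusions. Failed estimates add at most $mN^{-6}$ to $\E|F|$. \qed

\section{Proof of recovery from separated corruptions}\label{sec:rank}

The edges read by ShapeCut may include all edges at some vertex, so a single run need not determine the shape. We split the edges into random batches and use one batch to halve the dimension at each stage. We first show that a random batch inherits strength.

\subsection{Random subsets inherit strength}

The following is a form of Karger's sampling theorem for matroids \cite{Karger}. We include a proof, by the contraction argument of \cite{KS}.

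\begin{lemma}\label{lem:sample}
If $E$ has strength at least $k$ and $pk\ge160\log N$, then $E_p$ has strength at least $pk/2$ with probability at least $1-N^{-12}$.
\end{lemma}

\begin{proof}
Call a subspace of the form $W=W(S)$ a \emph{flat}, and let
\[
\partial W=\{e\in E:\ y_e\notin\R z_e\text{ for some }y\in W\}.
\]
Then $S\cap\partial W=\emptyset$ and $W=W(E\setminus\partial W)$. Hence $|\partial W|\ge k(\dim W-1)$.

We claim that for each integer $a\ge1$ there are at most $N^{3a}$ flats with $|\partial W|\le ak$. To \emph{impose} an edge $e$ on $W$ means to replace $W$ by $W\cap W(\{e\})$. Start from $W=H$. While $i=\dim W-1$ exceeds $a$, impose a uniformly random edge of $\partial W$. Then make $a$ further moves, each chosen uniformly from imposing one of the $m$ edges and doing nothing.

Fix a flat $W^*$ with $|\partial W^*|\le ak$. A move of the first stage preserves the inclusion $W^*\subseteq W$ unless its edge lies in $\partial W^*$, which has probability at most $a/i$. Since $i$ strictly decreases, the inclusion survives the first stage with probability at least $\prod_{i=a+1}^N(1-a/i)\ge N^{-a}$. If it survives, $W^*$ has codimension at most $a$ in $W$, and is obtained from $W$ by imposing at most $a$ edges. So the process ends at $W^*$ with probability at least $N^{-a}(m+1)^{-a}\ge N^{-3a}$. This proves the claim.

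A nonempty $\partial W$ has at least $k$ elements. Group the flats according to the integer $a\ge1$ with $ak\le|\partial W|<(a+1)k$. By the claim and Chernoff's bound, the probability that some flat has $|E_p\cap\partial W|<p|\partial W|/2$ is at most
\[
\sum_{a\ge1}N^{3(a+1)}e^{-apk/8}\le\sum_{a\ge1}N^{-14a}\le N^{-12}.
\]
Outside this event, let $S\subseteq E_p$ and $W=W(S)$. Then
\[
|E_p\setminus S|\ge|E_p\cap\partial W|\ge\tfrac12pk\flex(S).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

Put $J=\lceil6\log_2N\rceil$ and $\rho=\sigma/(3N^{20}\Delta)$. Since $k\le N^2$, the hypothesis gives $\rho\ge e^{-N^2}$.

\medskip\noindent\emph{The algorithm.} Assign each edge independently and uniformly to one of $J$ batches $S_1,\dots,S_J$. Let $V_1=H$. In phase $j$, if $\dim V_j\le1$, put $V_{j+1}=V_j$. Otherwise run ShapeCut with $S_j$ and $\rho$ on the unit ball of $V_j$, obtaining $x$. \emph{Accept} each unread $e\in S_j$ with $\sin(x_e,v_e)\le\sigma/3$, and put
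\[
V_{j+1}=\{y\in V_j:\ y_e\in\R v_e\text{ for all accepted }e\}.
\]
At the end, if $V_{J+1}$ is a line, return a unit vector $y\in V_{J+1}$ with $\sum_{e\in E}\sign\langle y_e,v_e\rangle\ge0$.

\medskip\noindent\emph{Sound phases.} For the analysis, \emph{mark} each good edge $e$ independently with probability $\beta/\pi_e^+$. Each edge is then marked with probability exactly $\beta$. The set $M_j$ of marked edges in $S_j$ is distributed as $E_{\beta/J}$. Call phase $j$ \emph{sound} if it is skipped or if all of the following hold:
\begin{enumerate}
\item[(i)] $\sin(x_e,z_e)\le\sigma/3$ for every unread $e\in S_j$;
\item[(ii)] no $e\in S_j$ has $0<\sin(v_e,z_e)<\sigma$;
\item[(iii)] $M_j$ has strength at least $\beta k/(2J)$.
\end{enumerate}
In a sound phase, an accepted edge has $\sin(v_e,z_e)\le2\sigma/3$, so $v_e$ is parallel to $z_e$ by (ii). Every unread marked edge is accepted, by (i).

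Let $A_j$ be the event that all phases before $j$ are sound. On $A_j$ we have $z\in V_j$. Condition on the partition and on the data, marks and random choices of the earlier phases. This determines $A_j$ and $V_j$, and leaves the law of the data on $S_j$ unchanged. So on $A_j$, Proposition \ref{prop:cut} applies to phase $j$. Together with Lemma \ref{lem:sample} and the separation hypothesis, it gives
\[
\P(A_{J+1}^c)\le2JN^{-12}+mN^{-8}.
\]

\medskip\noindent\emph{The dimension halves.} Let $D_j=(\dim V_j-1)\mathbf 1_{A_j}$. If $D_j=0$ then $D_{j+1}=0$, so suppose $D_j\ge1$. Let $\tau_j$ be the number of edges read in phase $j$, and let $u_j$ be the number of those that are marked. If the phase is sound, $V_{j+1}$ lies in the flat defined by the unread edges of $M_j$. By (iii),
\[
D_{j+1}\le\frac{2J}{\beta k}\,u_j .
\]
This also holds if the phase is not sound. At the moment an edge is selected for reading, its mark is independent of the past. Therefore, conditionally on the earlier phases,
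\[
\E u_j=\beta\,\E\tau_j\le C_1\beta^{-1}(D_j+1)\log(1/\rho)\le2C_1\beta^{-1}D_j\log(1/\rho).
\]
It follows that
\[
\E D_{j+1}\le\frac{4C_1J\log(1/\rho)}{\beta^2k}\,\E D_j\le\frac12\,\E D_j
\]
when $C$ is large. Hence $\P(D_{J+1}\ge1)\le N2^{-J}\le N^{-5}$. On $A_{J+1}\cap\{D_{J+1}=0\}$ we have $V_{J+1}=\R z$.

\medskip\noindent\emph{The sign.} The variables $\sign\langle z_e,v_e\rangle$ are independent and have mean at least $\beta$. By Hoeffding's inequality and $m\ge k$,
\begin{equation}\label{eq:vote}
\P\Big(\sum_{e\in E}\sign\langle z_e,v_e\rangle\le0\Big)\le e^{-\beta^2m/2}\le N^{-6}.
\end{equation}
The failure probabilities sum to less than $N^{-4}$. \qed

\section{Proof of recovery from arbitrary false directions}\label{sec:arb}

Without separation, an observation that looks right cannot be imposed as an exact constraint. We use approximate constraints to build a routine that improves any estimate by a fixed factor, at a cost that does not depend on the scale. To reach the exact answer we must call this routine many times on the same data. That will be legitimate because all of its inputs come from a short list determined by other data.

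\subsection{Refining an estimate}

Throughout this section put
\[
\Lambda=N^{25}\Delta/\lambda,\qquad J=\lceil10\log_2N\rceil .
\]

\begin{lemma}\label{lem:refine}
Let $0<\eps\le\Lambda^{-J-1}$ and $L=\lceil2C_1d\beta^{-2}\log(1/\eps)\rceil$. Let $S_1,\dots,S_J\subseteq E$ be disjoint batches, each partitioned into $L$ classes that are $\lambda$-rigid. Let $o\in H$ and $0<R\le1$ satisfy $\|z-o\|\le R$ and $\nu\le\eps R$. Suppose that these data are given and are independent of the observations on the batches. Then a polynomial-time algorithm using only those observations returns, with probability at least $1-N^{-8}$, a unit vector $x\in H$ with $\sin(x,z)\le\Lambda^J\eps R$.
\end{lemma}

\begin{proof}
Put $\eps_j=\Lambda^{j-1}\eps$. We construct balls $K_j=\{o_j+u: u\in V_j,\ \|u\|\le R\}$ such that
\begin{equation}\label{eq:inv}
\dist(z,K_j)\le\eps_jR,
\end{equation}
starting from $o_1=o$ and $V_1=H$.

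In phase $j$, run ShapeCut on $K_j$ and $S_j$ with $\rho=N^2\eps_j$. This value is admissible, because $\log(1/\eps)\le L\le N^2$ and $\eps_j\le\Lambda^{-2}$. Given \eqref{eq:inv}, Proposition \ref{prop:cut} applies, because $c_1\beta N^2\ge2$. Let $x$ be the output, $U$ the set of unread edges, and $\tau_j$ the number of edges read. Call the phase \emph{sound} if \eqref{eq:cert} holds, that is, if
\[
\sin(x_e,z_e)\le\alpha:=N^{22}\Delta\eps_jR=\lambda\eps_{j+1}R/N^3\qquad(e\in U).
\]
Define the seminorm $|y|_x=(\sum_{e\in U}\|P_{x_e^\perp}y_e\|^2)^{1/2}$, and define $|y|_z$ in the same way with $z_e$ in place of $x_e$. Note that $|x|_x=|z|_z=0$. In a sound phase, \eqref{eq:basic} gives
\begin{equation}\label{eq:semi}
|y|_x\le n\|y\|,\qquad \big|\,|y|_x-|y|_z\big|\le n\alpha\|y\|\le\tfrac\lambda2\|y\| .
\end{equation}
We describe the rest of the phase and analyze it assuming soundness.

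\medskip\noindent\textbf{Case 1.} $U$ contains a whole class. Stop and return $x/\|x\|$. Here $x\ne0$ and $\lambda\|P_{z^\perp}x\|\le|x|_z\le n\alpha\|x\|$. So $\sin(x,z)\le n\alpha/\lambda\le\eps_{j+1}R\le\Lambda^J\eps R$.

\medskip\noindent\textbf{Case 2.} Every class contains an edge that was read, so $\tau_j\ge L$. Diagonalize the quadratic form $|\cdot|_x^2$ on $V_j$. Let $V_{j+1}$ be spanned by the eigenvectors with eigenvalue less than $\lambda^2/4$, and let $Q$ be the orthogonal projection onto the span of the others. Put $o_{j+1}=o_j+Q(x-o_j)$.

To check \eqref{eq:inv}, let $z^*$ be the point of $K_j$ nearest to $z$. The point
\[
z^*-Q(z^*-x)=o_{j+1}+(I-Q)(z^*-o_j)
\]
lies in $K_{j+1}$. Since $z^*-x\in V_j$, we have by \eqref{eq:semi}
\[
\tfrac\lambda2\|Q(z^*-x)\|\le|z^*-x|_x=|z^*|_x\le|z|_x+n\eps_jR\le2n\alpha .
\]
Thus $\dist(z,K_{j+1})\le\eps_jR+4n\alpha/\lambda\le5n\alpha/\lambda\le\eps_{j+1}R$.

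To bound the dimension, choose a class in which at most $\tau_j/L$ edges were read. Suppose that $y\in V_{j+1}$ is orthogonal to $z$ and satisfies $y_e\in\R z_e$ on the read edges of this class. The class is $\lambda$-rigid, so $|y|_z\ge\lambda\|y\|$. Then $|y|_x\ge\lambda\|y\|/2$ by \eqref{eq:semi}, which forces $y=0$. Counting these linear conditions gives
\[
\dim V_{j+1}\le1+(d-1)\tau_j/L\le d\tau_j/L .
\]

\medskip
It remains to show that Case 1 occurs. Let $D_1=N$. Let $D_{j+1}=d\tau_j/L$ if phases $1,\dots,j$ are all sound and in Case 2, and let $D_{j+1}=0$ otherwise. Whenever $D_j\neq0$ we have $D_j\ge\max(1,\dim V_j)$. Proposition \ref{prop:cut} and the choice of $L$ give $\E D_{j+1}\le\frac12\E D_j$. Hence $\P(D_{J+1}\ne0)\le N2^{-J}\le N^{-9}$. The probability that some phase is unsound is at most $JN^{-12}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:arb}}

In part (a) take $\eps=\Lambda^{-J-1}$. In part (b) take $\eps=\nu$. We may assume there that $\nu\le\Lambda^{-J-1}$, since otherwise the claimed error bound exceeds $2$ and any unit vector satisfies it. Define $L$ as in Lemma \ref{lem:refine}. For large $C$ the hypotheses give $(J+1)L\le1/p$.

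Assign each edge independently and uniformly to one of $(J+1)L$ classes, and group these into batches $S_0,S_1,\dots,S_J$ of $L$ classes each. Each class stochastically contains $E_p$. So does the set of good edges of $S_0$, because $\beta\ge1/L$. Since $(J+1)L\le N^2$, all of these sets are $\lambda$-rigid except with probability $N^{-9}$. Lemma \ref{lem:refine} will always be applied to $S_1,\dots,S_J$.

\medskip\noindent\emph{A first estimate, and part (b).} Apply Lemma \ref{lem:refine} with $o=0$ and $R=1$. When it succeeds, one of the vectors $\pm x$, call it $x^0$, satisfies
\[
\|x^0-z\|\le2\Lambda^J\eps\le2/\Lambda .
\]
By \eqref{eq:basic}, the directions of $x^0_e$ and $z_e$ have inner product greater than $1/2>\nu$ for every $e$. The observations on $S_0$ are independent of $x^0$ given the partition. So the variables $\sign\langle x^0_e,v_e\rangle$, $e\in S_0$, are conditionally independent with mean at least $\beta$. As $|S_0|\ge L$, their sum is positive except with probability $e^{-\beta^2L/2}\le N^{-8}$. This vote identifies $x^0$ and proves (b).

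\medskip\noindent\emph{Level sets.} Now let $\nu=0$. For $e\in S_0$ put $\gamma_e=\sin(v_e,z_e)$. A \emph{level set} is a set of the form $\{e\in S_0:\gamma_e\le s\}$ with $s\ge0$. There are at most $m$ level sets, and each contains the good edges of $S_0$. The algorithm maintains a level set $A$, starting with $A=S_0$.

Given $A$, compute
\[
\mu=\min_{y\in H,\ \|y\|=1}\Big(\sum_{e\in A}\|P_{v_e^\perp}y_e\|^2\Big)^{1/2}
\]
and a minimizer $y$, chosen by a fixed rule. Let $\gamma=\max_{e\in A}\gamma_e$. Using the good edges for the lower bound and the competitor $z$ for the upper bound, we get
\begin{equation}\label{eq:mu}
\lambda\|P_{z^\perp}y\|\le\mu\le n\gamma .
\end{equation}
If $\mu=0$, then $y=\pm z$. We choose the sign by the vote \eqref{eq:vote}, whose bound holds here because $m\ge L$, and stop.

If $\mu>0$, put $R=\min(1,8\mu/\lambda)$. If $R=1$, let $o=0$. If $R<1$, then by \eqref{eq:mu} one of $\pm y$ is within $R/4$ of $z$; let $o$ be that vector. The algorithm can recognize it, since it is the one having positive inner product with $x^0$. In both cases $\|z-o\|\le R$.

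Apply Lemma \ref{lem:refine} to $(o,R)$. When it succeeds, its output satisfies $\sin(x,z)\le R/\Lambda\le8n\gamma/(\lambda\Lambda)$. One of $\pm x$ is within $\sqrt2\sin(x,z)$ of $z$, so \eqref{eq:basic} gives
\[
\sin(x_e,z_e)\le2n\Delta\sin(x,z)\le\gamma/N^3\qquad\text{for all }e .
\]
The computable numbers $\hat\gamma_e=\sin(x_e,v_e)$, $e\in A$, are therefore within $\gamma/N^3$ of $\gamma_e$.

Sort these numbers together with $0$. The widest gap between consecutive values has length at least $\gamma/(2m)>2\gamma/N^3$. Delete from $A$ the edges above this gap. Each deleted edge has $\gamma_e>0$, and has a larger $\gamma_e$ than every retained edge. So the new $A$ is a strictly smaller level set. After at most $m$ repetitions we reach $\mu=0$.

\medskip\noindent\emph{Reuse of the data.} Condition on the partition and on the types and observations of the edges in $S_0$. This fixes all the level sets, and the pair $(o,R)$ belonging to each. These at most $m$ pairs do not depend on the observations on $S_1,\dots,S_J$. Imagine running Lemma \ref{lem:refine} once for each pair, each run with its own random choices. By a union bound, all runs succeed except with probability $mN^{-8}$. If they do, and $x^0$ is accurate, then by induction every call made by the algorithm is one of these runs. The total failure probability is less than $N^{-4}$. \qed

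\section{Examples and lower bounds}\label{sec:examples}

\subsection{Frameworks of large strength}

For $2\le w\le n$, let $B_{n,w}$ be the graph in which $i$ and $j$ are adjacent when $0<|i-j|\le w$.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(i)] If $E_p$ is rigid with probability at least $1/2$, then $E$ has strength at least $1/(2dp)$.
\item[(ii)] If no three points are collinear, then $B_{n,w}$ has strength at least $w/(6d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S\subseteq E$. When $E_p$ is rigid, $\flex(S)\le\flex(S\cap E_p)\le d|E_p\setminus S|$. Taking expectations gives $\frac12\flex(S)\le dp|E\setminus S|$.

(ii) Put $h=\lfloor w/2\rfloor\ge w/3$, and fix a residue class modulo $h$. Join its first two members. Join each later member to the two preceding members, and each nonmember to the two nearest members in index. These edges lie in $B_{n,w}$. They form a rigid set, because each added point is the intersection of two nonparallel lines through earlier points.

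Every edge used has an endpoint in the residue class, so each edge lies in at most two of these $h$ rigid sets. If $s$ edges are deleted, one of the sets loses at most $2s/h$ edges. The flex of what remains is at most $2ds/h$.
\end{proof}

Taking $w=n$ shows that the complete graph has strength at least $n/(6d)$. By Lemma \ref{lem:sample}, $G(n,p)$ has strength at least $np/(12d)$ with probability at least $1-N^{-12}$, once $np\ge960d\log N$. This verifies the three cases listed after Theorem \ref{thm:rank}.

\subsection{Gaussian points in three dimensions}

Let the points be independent standard Gaussians in $\R^3$. With probability $1-O(n^{-5})$ they have norm at most $n$, and each is at distance at least $n^{-4}$ from every line through two others. Then $\Delta\le2n^5$, and every angle of every triangle has sine at least $n^{-5}/2$.

\medskip\noindent\emph{The hypothesis of Theorem \ref{thm:arb}.} For a configuration $y$ write $\xi_e=\|P_{z_e^\perp}y_e\|$. After subtracting a translation and a multiple of $z$, we may assume $y_1=0$ and $\|y_2\|=\xi_{12}$. The angle bound then gives $\|y_i\|\le n^C(\xi_{12}+\xi_{1i}+\xi_{2i})$ for $i\ge3$. So the complete graph is $n^{-C}$-rigid.

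By \cite[Lemmas 4 and 18]{HLV}, with probability at least $1-n^{-5}$ we have, for all $y$ and all $i\ne j$,
\[
\sum_{l\ne i,j}(\xi_{il}+\xi_{lj})\ge\frac{cn}{\sqrt{\log n}}\,\xi_{ij}.
\]
By Cauchy--Schwarz, $\xi_{ij}^2\le(C\log n/n)\sum_e\xi_e^2$, where the sum is over all pairs. The matrix Chernoff bound \cite{Tropp} now shows that $G(n,p')$ retains at least a $p'/2$ fraction of the form $\sum_e\xi_e^2$, for all $y$ at once, except with probability $Ne^{-cnp'/\log n}$. For $np'\ge C\log^2n$, this graph is thus $n^{-C}$-rigid except with probability $N^{-20}$.

If $G\sim G(n,p_0)$, then $E_p\sim G(n,p_0p)$. By Markov's inequality, the hypothesis of Theorem \ref{thm:arb} holds with probability $1-O(n^{-5})$ once $np_0\ge C\beta^{-2}\log^5n$. At this degree and with $\nu=0$, recovery is exact with high probability for any false directions allowed by Definition \ref{def:model}.

\medskip\noindent\emph{ShapeFit does not satisfy Theorem \ref{thm:rank}.} ShapeFit minimizes $\sum_e\|P_{v_e^\perp}y_e\|\big/\sum_e\langle v_e,y_e\rangle$ over configurations with positive denominator. Take $B_{n,w}$ with $w=\lceil\log^3n\rceil$. Corrupt each edge within the first half of the vertices with a fixed probability $q\in(0,1/2)$, using a direction orthogonal to the true one. Theorem \ref{thm:rank} applies for large $n$.

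By the law of large numbers, the ratio at the truth stays bounded away from $0$. Now move the first half of the points to the origin. Only the $O(w^2)$ edges between the halves contribute to the numerator, while the denominator has order $nw$. This ratio tends to $0$ in probability, so the truth is not a minimizer.

\subsection{Lower bounds}

\begin{proposition}
The following statements hold for every estimator, efficient or not, with $\nu=0$.
\begin{enumerate}
\item[(i)] If hostile probability $1/2$ is allowed, then for any two shapes on $G$ there are corruption laws under which the estimator fails on one of them with probability at least $1/2$.
\item[(ii)] Let $z$ be drawn from a density on the unit sphere of $H$. Let each edge be good with probability $\beta$ and uniform otherwise. Then the estimator returns $z$ with probability at most $\P(E_\beta\text{ is rigid})$.
\item[(iii)] Let two configurations of different shapes differ only at one vertex, of degree $D$. There are corruption laws with margin $\beta$ under which the estimator fails on one of them with probability at least $\frac14(1-\beta^2)^D$.
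\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let each edge show its direction in either configuration with probability $1/2$. The data have the same law whichever configuration is true.

(ii) Reveal the set $S$ of good edges, and fix the other observations and the random choices of the estimator. These are independent of $z$. The kernel of the derivative of $z\mapsto(z_e/\|z_e\|)_{e\in S}$ on the sphere has dimension $\flex(S)$. This dimension is constant on an open set of full measure, since it is determined by the rank of a matrix with polynomial entries. If it is positive, the fibers of the map there are manifolds of positive dimension. The set on which the estimator is correct meets each fiber at most once. It has measure zero by the constant rank theorem and Fubini's theorem.

(iii) Let each edge at the vertex show its true direction with probability $(1+\beta)/2$, and its direction in the other configuration otherwise. The Hellinger affinity of the two laws of the data is at least $(1-\beta^2)^{D/2}$. By Le Cam's inequality, the two failure probabilities sum to at least half the square of the affinity.
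\end{proof}

Apply (iii) to $B_{n,w}$ with typical Gaussian points in $\R^3$, resampling one point to obtain the second configuration. Then $\Delta$ and $1/\sigma$ are polynomial in $n$, the degree is at most $2w$, and the strength is at least $w/18$. For $\beta\le1/2$, failure probability $N^{-4}$ requires $w\ge c\beta^{-2}\log n$. So the strength required in Theorem \ref{thm:rank} cannot in general be lowered by more than a factor $O(\log n)$.

We do not know whether this last logarithm is needed. We also do not know whether the theorems hold when the adversary picks the false directions after seeing which edges are corrupted.

\begin{thebibliography}{99}

\bibitem{BV} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{J. ACM}, 51(4):540--556, 2004.

\bibitem{CWS} F.~Chen, Y.~Wang and Y.~Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889, 2026.

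\bibitem{Cunningham} W.~H. Cunningham. Optimal attack and reinforcement of a network. \emph{J. ACM}, 32(3):549--561, 1985.

\bibitem{DGT} I.~Diakonikolas, T.~Gouleakis and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem{DPT} I.~Diakonikolas, J.~Park and C.~Tzamos. ReLU regression with Massart noise. In \emph{NeurIPS}, 2021. arXiv:2109.04623.

\bibitem{HLV} P.~Hand, C.~Lee and V.~Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. \emph{Comm. Pure Appl. Math.}, 71(1):3--50, 2018. Lemma numbers refer to arXiv:1506.01437.

\bibitem{HLV2} P.~Hand, C.~Lee and V.~Voroninski. Exact simultaneous recovery of locations and structure from known orientations and corrupted point correspondences. arXiv:1509.05064, 2015.

\bibitem{Horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 9(3):136--143, 1963.

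\bibitem{Karger} D.~R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Math. Programming}, 82:41--81, 1998.

\bibitem{KS} D.~R. Karger and C.~Stein. A new approach to the minimum cut problem. \emph{J. ACM}, 43(4):601--640, 1996.

\bibitem{LSZ} G.~Lerman, Y.~Shi and T.~Zhang. Exact camera location recovery by least unsquared deviations. \emph{SIAM J. Imaging Sci.}, 11(4), 2018. arXiv:1709.09683.

\bibitem{LSL} S.~Li, Y.~Shi and G.~Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329, 2025.

\bibitem{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30(3):307--358, 2007.

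\bibitem{OS} O.~\"Ozye\c{s}il and A.~Singer. Robust camera location estimation by convex programming. In \emph{CVPR}, 2015. arXiv:1412.0165.

\bibitem{PPS} R.~Paes Leme, C.~Podimata and J.~Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528. Extended abstract in \emph{COLT}, 2022.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{Whiteley} W.~Whiteley. Some matroids from discrete applied geometry. In \emph{Matroid Theory}, Contemp. Math. 197, pages 171--311. AMS, 1996.

\end{thebibliography}

\end{document}
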